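# Irreducibly Nondeterministic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite Causal Bayesian Network is induced by a deterministic structural causal model, which is the standard reason for regarding determinism as harmless. I determine how far this extends to networks with an unbounded past. I consider networks with bounded ranges that have exactly one distribution under every intervention. On a given time-indexed graph, all of these have a deterministic model if and only if the graph contains no subdivided infinite binary tree of causes. Without such a tree, a Markovian model always exists. With one, some strictly positive network has no acyclic deterministic model at all, whatever exogenous variables, confounding or additional edges are allowed. I also construct an open set of randomized experiments with binary variables, centred on a stationary one, that have no non-anticipating potential outcomes, and I prove a version for finitely many variables. In the stationary experiment, Beckers's nondeterministic semantics nevertheless assigns unique probabilities to counterfactuals about treatment plans.

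## 1 Introduction

A deterministic structural causal model (DSCM) locates all randomness in a context, which settles the outcome of every intervention. The nondeterministic models of Beckers (2025a) let the mechanisms themselves be random. He proposes them as a more general foundation for causal reasoning, on the grounds that the sources of variation in a system need not form variables that determine it through stable functions.

There is a familiar reply. Any finite Causal Bayesian Network can be made deterministic by giving each variable an exogenous parent that lists its responses to all values of its other parents (Druzdzel and Simon, 1993; Balke and Pearl, 1994). Pearl (2009, Sec. 1.4) accordingly holds that deterministic models are the more general ones, and that counterfactuals require them. Critics have questioned whether the added variables correspond to anything real (Dawid, 2000; Beckers, 2025b). That they exist mathematically has been common ground.

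I show that they need not exist, and I identify exactly the graphs on which they always do. The usual construction solves the equations by recursion from the first variables. A stationary system has no first variables, so the construction yields equations that may fail to determine anything. One would expect a better construction to repair this, at least when the system forgets its remote past. It can always be repaired if the causal ancestry does not branch without end. Otherwise there are models for which every construction fails.

Section 2 introduces the models and Section 3 two notions of making them deterministic. Section 4 states the characterization and compares it with earlier work. Section 5 treats randomized experiments and their counterfactuals. Proofs are collected in the Appendix.

## 2 Causal Models with an Unbounded Past

**Definition 1.** A *timed graph* $\mathcal G$ is a directed graph on a countable set $\mathcal V$, together with a map $\tau:\mathcal V\to\mathbb Z$. Every $v$ has a finite set $Pa(v)$ of parents, and $\tau(w)<\tau(v)$ for all $w\in Pa(v)$.

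Paths always run backwards in time, from child to parent. A *ray* is an infinite path, and "disjoint" means vertex-disjoint. I write $An(F)$ for $F$ together with its ancestors. If $F$ is finite, only finitely many members of $An(F)$ lie after any given time.

**Definition 2.** A *model* $M$ on $\mathcal G$ gives each $v$ a variable $X_v$ with a finite range $\mathcal R(v)$ and a conditional distribution $K_v(x_v\mid x_{Pa(v)})$. It is *bounded* if $\sup_v|\mathcal R(v)|<\infty$, and *positive* if no $K_v$ takes the value $0$.

These are Beckers's probabilistic models without exogenous variables. An *intervention* $i$ gives each $v$ either a value $i_v\in\mathcal R(v)$ or the symbol $*$, meaning that $v$ is left alone. Let $K^i_v$ be the point mass at $i_v$ in the first case and $K_v$ in the second. The interventions form a compact product space $\mathcal I$.

**Definition 3.** A *solution* of $M$ under $i$ is a distribution of $(X_v)_{v\in\mathcal V}$ in which each $X_v$, given all other variables of time at most $\tau(v)$, has distribution $K^i_v(\cdot\mid X_{Pa(v)})$. The model is *well-posed* if it has exactly one solution $P_i$ under every $i$.

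This is the Causal Markov Condition. For a finite set $F$ and a time $t$ before all of $F$, let $\Lambda=\{v\in An(F):\tau(v)>t\}$, and let $\partial\Lambda$ consist of the parents of $\Lambda$ outside $\Lambda$. By the chain rule, every solution satisfies

$$P(x_\Lambda\mid x_{\partial\Lambda})=\prod_{v\in\Lambda}K^i_v(x_v\mid x_{Pa(v)}).\tag{1}$$

Solutions always exist, and in a well-posed model the influence of the remote past on the distribution dies out (Lemma 13). The condition excludes cases like the following.

**Example 4.** Let $Y_t=Y_{t-1}+A_t \bmod 2$ for $t\in\mathbb Z$, where the $A_t$ are fair coins. Setting all the $A_t$ leaves two possible trajectories, so the model is not well-posed. Any indeterminacy here can be blamed on a missing initial condition. A well-posed model has no such gap.

## 3 Deterministic Realizations

The first notion of a deterministic counterpart is the usual one.

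**Definition 5.** A *Markovian realization* of a well-posed model consists of a timed graph $\mathcal H\supseteq\mathcal G$ with the same vertices and times, mutually independent finite-valued variables $U_v$, and equations $X_v=f_v(X_{Pa_{\mathcal H}(v)},U_v)$. For every $i$, the intervened equations must almost surely have exactly one solution, and it must have distribution $P_i$.

The second asks only that contexts determine outcomes in an acyclic way.

**Definition 6.** A *deterministic realization* of a well-posed model consists of a probability space $\Omega$ of contexts and a measurable map $X:\mathcal I\times\Omega\to\prod_v\mathcal R(v)$ such that:

- **R1.** For every $i$, $X(i,\cdot)$ has distribution $P_i$.
- **R2.** For every context $u$ there is a total order $\prec_u$ on $\mathcal V$ such that $X_v(i,u)$ depends on $i$ only through the $i_w$ with $w\preceq_u v$.

R2 is modelled on the acyclic generalized structural equation models of Halpern and Peters (2022). There need be no equations, no independence assumptions and no composition axiom. The order may vary with the context and may disregard time. Measurability is what allows an intervention to be chosen at random. Without R2 the definition would always be satisfiable, since one uniform random number suffices to sample measurably from all the $P_i$.

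**Proposition 7.** *Consider an acyclic DSCM with countably many finite-valued endogenous variables, among them those of $M$, each with finitely many endogenous parents. Its exogenous variables are arbitrary. Suppose that under every $i\in\mathcal I$ it almost surely has a unique solution, whose restriction to $\mathcal V$ has distribution $P_i$. Then $M$ has a deterministic realization.*

Excluding deterministic realizations therefore excludes DSCMs with hidden variables, different graphs and any amount of confounding.

## 4 Characterization and Related Work

**Definition 8.** A *binary tree of causes* is a subgraph with a root from which each of its vertices is reached by exactly one path. Within the subgraph, every vertex has one or two parents, and every ray contains infinitely many *forks*, that is, vertices with two parents.

In other words, it is a subdivided infinite binary tree whose causal arrows point towards the root.

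**Theorem 9.** *For every timed graph $\mathcal G$, the following are equivalent.*

*(a) $\mathcal G$ contains no binary tree of causes.*

*(b) Every bounded, well-posed model on $\mathcal G$ has a Markovian realization.*

*(c) Every bounded, positive, well-posed model on $\mathcal G$ has a deterministic realization.*

Condition (a) holds for time series with boundedly many variables per step and bounded lags. For these, determinism costs no generality, even without stationarity or positivity. It also holds for some graphs with infinitely many disjoint rays, such as a ray with a separate ray attached to each vertex. It fails for the simplest graph with a spatial dimension, in which $(t,x)$ has parents $(t-1,x)$ and $(t-1,x+1)$ (Lemma 14).

The two directions work as follows. A graph without a tree can be exhausted by pieces whose past repeatedly narrows to a bounded number of variables. At each such bottleneck, two histories can be made to merge with probability bounded away from zero. In a tree, on the other hand, a difference between two histories has many routes to the present. A context could erase it by arranging for differences on separate routes to cancel. But an experimenter can choose at random how those differences are combined, after they have arisen, and R2 prevents the context from anticipating the choice. The present then depends on arbitrarily remote choices with a probability that does not tend to zero, which no measurable function allows.

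### 4.1 Related Work

Beckers (2025b) argues that some finite models have no deterministic extension by *realistic* variables, assuming a most fine-grained level of description. Watson and Beckers (2026) derive bounds on probabilities of causation in nondeterministic models. In both settings a DSCM with the same interventional distributions exists. Theorem 9 places no condition on what the added variables mean. Ibeling and Icard (2021) allow infinitely many variables but assume a well-founded order, which excludes rays.

The closest mathematical precedents concern whether a process can be generated from independent noise. Vershik's non-standard filtrations show that it sometimes cannot (see Émery and Schachermayer, 2001). Tsirelson gave an example that is a Markov chain with unboundedly growing ranges, presented by Ceillier and Leuridan (2014). I borrow two ideas from this literature: comparing two copies of a process, and using linear algebra over a finite field to keep them apart. Aldous and Bandyopadhyay (2005) ask, under the name *endogeny*, whether a given recursion on a tree is determined by its noise.

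Bérard (2022) proves that for a noisy parity automaton, no independent, identically distributed nearest-neighbour update functions make all histories merge. This obstacle can be avoided by updating whole blocks of space-time together, as it can for every exponentially ergodic one-dimensional automaton with positive rates (Bérard, 2021).

All these negative results restrict the form of the noise. They have to, because without interventions the process itself can serve as its context. Theorem 9 uses interventions to remove the restriction, and it supplies the converse.

Several tools in the proofs are also borrowed. Tables of independent responses are used by Galhotra and Halpern (2024), and merging histories from the past by Propp and Wilson (1996). Fourier arguments for uniqueness are standard for cellular automata (see Marcovici et al., 2019). Random matrices serve as hash functions in Carter and Wegman (1979). The contour argument is the usual one for oriented percolation (Durrett, 1984). Rerouting of rays is familiar from directed versions of Halin's grid theorem (Hamann and Heuer, 2024; Reich, 2024), though those concern mutually connected rays, which Lemma 14 does not assume.

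## 5 Randomized Experiments without Potential Outcomes

The counterexample in Theorem 9 must fit an arbitrary tree. On a lattice there is a simpler one, with binary variables and the same mechanism everywhere.

**Example 10.** Fix $m\ge1$ and $0<\varepsilon<1/2$. Each cell $c=(t,x)\in\mathbb Z^2$ has a vector $Y_c$ of $m$ binary outcomes and an $m\times(2m+1)$ matrix $A_c$ of binary treatments. The treatments are independent fair coins. Working modulo 2,

$$Y_c=A_cZ_c+\xi_c,\qquad Z_c=(Y_{t-1,x},\,Y_{t-1,x+1},\,1),$$

where the bits of the $\xi_c$ are independent and equal $1$ with probability $\varepsilon$. So each outcome is a noisy parity of those inputs that its row of treatments switches on. The treatments of step $t$ have time $2t-1$ and its outcomes have time $2t$. Call this model $M_{m,\varepsilon}$.

A model is *close* to $M_{m,\varepsilon}$ if it results from changing each conditional probability of an outcome by at most $\varepsilon4^{-m}/2$. A *plan* is an intervention that sets all treatments and nothing else. I write $A_t$ and $Y_t$ for all treatments and outcomes of step $t$.

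**Theorem 11.** *For every $\eta\in(0,1)$ there are $m$ and $\varepsilon$ such that every model close to $M_{m,\varepsilon}$ is positive and well-posed, and satisfies the following.*

*(a) Let $(A,Y)$ have the model's distribution. On no probability space is there a random element $U$, independent of $A$, such that every $Y_t$ is almost surely a measurable function of $U$ and $(A_s)_{s\le t}$.*

*(b) Start the system from $Y_0=0$. Under two plans that differ only at step 1, the distributions of $Y_{n,0}$ are within total variation distance $2^m(1-\varepsilon)^{n-1}$. But suppose that $U$ is independent of $A$ and that $Y_t=g_t(A_1,\dots,A_t,U)$ gives the correct joint distribution of $(A,Y)$. Then for every $n\ge1$, replacing $A_1$ by an independent copy changes $Y_{n,0}$ with probability at least $1-\eta$.*

Part (a) says that non-anticipating potential outcomes, the usual starting point for time series experiments (Bojinov and Shephard, 2019), do not exist for this experiment. Since it holds for all close models, it does not depend on finely tuned probabilities.

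Part (b) involves only the finitely many ancestors of $Y_{n,0}$ after step 0, so deterministic models do exist. All of them imply that the first treatments very probably made a difference to the last outcome, however long ago they were given, although their effect on its distribution is exponentially small. Limited carryover at the level of potential outcomes is a common assumption (e.g., Liu and Zhong, 2026). Rapid decay of effects on distributions does not justify it, even approximately.

### 5.1 Counterfactuals without Determinism

Given an actual world $x$, the *actualized refinement* $M^x$ of Beckers (2025a) replaces each $K_v(\cdot\mid x_{Pa(v)})$ by the point mass at $x_v$, and keeps $K_v$ at all other parent values. Counterfactuals are evaluated by intervening on $M^x$. With an unbounded past, one has to prove that this gives a unique answer.

**Theorem 12.** *Let $M=M_{m,\varepsilon}$, with distribution $P$ in the absence of intervention, and let $a$ be any plan. For $P$-almost every world $x$, the model $M^x$ has exactly one solution $Q_{a,x}$ under $a$. Moreover, $\int Q_{a,x}\,dP(x)=P_a$.*

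So there is a system in which these counterfactuals have definite probabilities that agree with the interventional distributions, although it has no non-anticipating potential outcomes. Here the nondeterministic semantics is more general in a purely mathematical sense.

## 6 Conclusion

Whether determinism can be assumed without loss of generality is settled by one forbidden subgraph. The assumption is safe for finite-state time series with bounded lags, and it fails robustly for systems extended in space as well as time. The outright failure requires infinitely many variables, and Theorem 11(b) describes what remains of it in finite models.

Two questions are left open. My Markovian realizations may add edges, so one can ask when the original graph suffices. And Theorem 12 covers one family of models, so a counterfactual semantics for all well-posed models remains to be developed.

## Appendix A

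### A.1 Details on Solutions and Realizations

**Lemma 13.** *Every model has a solution under every intervention. In a well-posed model, $i\mapsto P_i$ is weakly continuous. Consequently, for every finite $F$ and $\eta>0$ there is a time $t$ such that $|P_i(x_F)-P_j(x_F)|\le\eta$ for all $x_F$ whenever $i$ and $j$ agree after $t$.*

**Proof.** Being a solution means that $P(x_v,x_N)=K^i_v(x_v\mid x_{Pa(v)})P(x_N)$ for every $v$ and every finite $N\supseteq Pa(v)$ of other vertices of time at most $\tau(v)$. These identities are preserved under limits of $(i,P)$.

For existence, hold the variables outside a finite set fixed, generate those inside it in order of time, and take a weak limit point as the set grows to $\mathcal V$. In a well-posed model, if $i_n\to i$, then every limit point of $P_{i_n}$ is a solution under $i$ and so equals $P_i$. The last claim is uniform continuity on the compact space $\mathcal I$. ∎

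**Proof of Proposition 7.** Any finite set of equations can be solved recursively while the other variables are held fixed. By compactness, solutions exist, and every solution of the equations for the ancestors of $v$ (including $v$) extends to a full solution.

Order each range, and let $X_v(i,u)$ be the least value that $v$ takes in any solution. It depends on $i$ only at those ancestors, so R2 holds for any total order extending the DSCM's graph. A value occurs in a solution exactly when it is compatible with every finite set of equations, so $X$ is measurable. R1 holds by assumption. ∎

In particular, (b) implies (c) in Theorem 9.

### A.2 Proof of Theorem 9: (a) implies (b)

**Lemma 14.** *If in a nonempty timed graph every $An(v)$ contains arbitrarily many disjoint rays, then the graph contains a binary tree of causes.*

**Proof.** Subdivide edges so that each spans one unit of time. This preserves the hypothesis, and a tree in the subdivided graph, taken from its first fork, gives one in the original. Call a finite set of simultaneous vertices a *front* if they are the starting points of disjoint rays.

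*Step 1. If $\Gamma,\Delta$ are simultaneous fronts and $|\Delta|>|\Gamma|$, then $\Gamma\cup\{b\}$ is a front for some $b\in\Delta\setminus\Gamma$.*

In a finite directed graph, the sets that can be linked by disjoint paths into a fixed set are the independent sets of a matroid (Perfect, 1968). So for every earlier time $s$, some such $\Gamma\cup\{b\}$ can be linked to time $s$. One $b$ works for arbitrarily early $s$, and König's lemma gives the rays.

*Step 2. From any front $\{a_1,\dots,a_k\}$ there are disjoint rays $R_1,\dots,R_k$ such that, for every vertex $w$ of $R_1$, $An(w)$ contains a ray disjoint from $R=R_1\cup\dots\cup R_k$.*

Build fronts $\Gamma_n$ of size $k+n$, starting from the given one. Let $w_n\in\Gamma_n$ be the current end of the path that began at $a_1$. At a sufficiently early time, $An(w_n)$ contains a front of size $k+n+1$. Follow disjoint rays from $\Gamma_n$ back to that time and add a vertex of this larger front by Step 1. The result is $\Gamma_{n+1}$.

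Concatenating the paths gives infinitely many disjoint rays. The first passes through every $w_n$, and the ray added at stage $n+1$ lies in $An(w_n)$. The first $k$ are as required.

*Step 3. Any front $\{a_1,\dots,a_k\}$ can be joined to an earlier front of size $k+1$ by a path from $a_1$ that forks once and paths from $a_2,\dots,a_k$, all disjoint.*

Take the rays of Step 2. A *link* from $j$ to $j'\ne j$ is a path from $R_j$ to $R_{j'}$ with no inner vertex on $R$. Say that $j$ *leads to* $j'$ if such links start arbitrarily early. An *exit* of $j$ is a ray that starts on $R_j$ and has no other vertex on $R$.

Choose a vertex of $R_1$ so early that every link starting then or earlier goes from some $j$ to a $j'$ that $j$ leads to. By Step 2, some ray from this vertex meets $R$ only finitely often. Its visits to $R$ give a sequence $1=j_0,\dots,j_r$ in which each index leads to the next and $j_r$ has an exit $O$. Take such a sequence with $r$ minimal. Then its indices are distinct and none but $j_r$ has an exit.

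For $s=r-1,\dots,0$, choose a link $L_s$ from $j_s$ to $j_{s+1}$. Let $L_{r-1}$ start earlier than $O$ does, and let each further link lie entirely earlier than the previous one. The links are disjoint from each other. They also avoid $O$, since otherwise some $j_s$ with $s<r$ would have an exit.

Now divert $R_{j_r}$ along $O$. For $s=r-1,\dots,0$, divert $R_{j_s}$ along $L_s$ onto the vacated tail of $R_{j_{s+1}}$. This gives $k$ disjoint rays, and the vacated tail of $R_1$ supplies the fork. Cut all of them off at a sufficiently early time.

Finally, start with one vertex and apply Step 3 repeatedly, always to a branch that has waited longest. Successive stages meet only in their common front, so their union is a binary tree of causes. ∎

The realization will use *response tables*. Given $\mathcal H$, let $U_w$ have an entry $U_w(z)$ for each value $z$ of $Pa_{\mathcal H}(w)$, with distribution $K_w(\cdot\mid z_{Pa(w)})$. All entries are independent, and the equation is $X_w=U_w(X_{Pa_{\mathcal H}(w)})$. Call a set *ancestral* if it contains the parents of its members.

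**Lemma 15.** *Let $M$ be well-posed with ranges of size at most $q$. Let $D$ be ancestral, let $v\notin D$, and suppose that $T=An(v)\setminus D$ contains at most $k$ disjoint rays. Then each vertex of $T$ can be given finitely many additional, earlier parents in $T$ so that, for every intervention and every fixed $x_D$, the table equations for $T$ almost surely have a unique solution.*

**Proof.** We choose times $t_0=\tau(v)-1>t_1>\cdots$. Given $t_n$, let $E_n$ be the finite set of vertices of $T$ of time at most $t_n$ that have a child in $T$ after $t_n$.

For some early $s$ there are no $k+1$ disjoint paths in $T$ from $E_n$ to times at most $s$, since otherwise König's lemma would give $k+1$ disjoint rays. By Menger's theorem, some $C_n\subseteq T\cap An(E_n)$ with $|C_n|\le k$ therefore meets every ray in $T$ from $E_n$. Let $B_n$ consist of the vertices on paths in $T$ that start in $E_n$ and avoid $C_n$. It is finite by König's lemma. Moreover, $E_n\subseteq B_n\cup C_n$, and all parents of $B_n$ lie in $B_n\cup C_n\cup D$.

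Choose $t_{n+1}<t_n$ before all of $B_n\cup C_n$, and so early that Lemma 13 holds with $F=C_n$ and $\eta=q^{-k}/2$. Let $W_n=\{w\in T:t_{n+1}<\tau(w)\le t_n\}$. Give every vertex of $W_n\setminus B_n$ all of $E_{n+1}$ as additional parents.

Fix $i$ and $x_D$. Solving the equations for $W_n$ defines a random map $\Phi_n$ from values of $E_{n+1}$ to values of $E_n$. These maps are independent. Each has at most $q^k$ elements in its image, because the values on $C_n$ and the tables determine those on $B_n$. We claim that for inputs $\sigma\ne\sigma'$,

$$\Pr\big(\Phi_n(\sigma)=\Phi_n(\sigma')\big)\ge q^{-k}/2.\tag{2}$$

For values $b$ of $B_n$ and $c$ of $C_n$, let $\beta(b,c)=\prod_{w\in B_n}K^i_w(b_w\mid\cdot)$, with parent values read from $(b,c,x_D)$. Let $p_\sigma(b,c)$ be the probability that the equations for $W_n\setminus B_n$ give $c$ on $C_n$ when the input is $\sigma$ and $B_n$ is held at $b$.

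Input $\sigma$ yields $(b,c)$ exactly when that event occurs and $(b,c)$ satisfies the equations for $B_n$. These two events involve different tables. Outside $B_n$, the inputs $\sigma$ and $\sigma'$ read different table entries, because of the added parents. So $\sigma$ yields $(b,c)$ with probability $\beta p_\sigma$, and both inputs do with probability $\beta p_\sigma p_{\sigma'}$.

Summing over $(b,c)$, we have $\sum\beta p_\sigma=1$. We also have $\sum\beta\le q^k$, since $\sum_b\beta(b,c)=1$ for each $c$. By Cauchy–Schwarz, $\sum\beta p_\sigma^2\ge q^{-k}$.

By (1), $p_\sigma(b,c)$ is the probability of $c$ in $M$ under the modification of $i$ that sets $D$ to $x_D$, sets $B_n$ to $b$, and sets all remaining variables of time at most $t_{n+1}$ in agreement with $\sigma$. The choice of $t_{n+1}$ thus gives $p_{\sigma'}\ge p_\sigma-q^{-k}/2$. Hence $\sum\beta p_\sigma p_{\sigma'}\ge q^{-k}/2$, which proves (2).

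Apply (2) successively to each pair in the image of $\Phi_N$. The map $\Phi_n\circ\dots\circ\Phi_N$ is nonconstant with probability at most $q^{2k}(1-q^{-k}/2)^{N-n}$, which tends to zero as $N\to\infty$. Almost surely, therefore, all solutions agree on every $E_n$, and hence on $T$. A solution exists by compactness. ∎

Now assume (a). Put $D_0=\emptyset$. If the ancestral set $D_\alpha$ is not $\mathcal V$, Lemma 14 applied to $\mathcal G-D_\alpha$ gives a vertex $v\notin D_\alpha$ for which $T_\alpha=An(v)\setminus D_\alpha$ contains only boundedly many disjoint rays. Put $D_{\alpha+1}=D_\alpha\cup T_\alpha$, and take unions at limit ordinals. This exhausts $\mathcal V$ at a countable ordinal. Form $\mathcal H$ by applying Lemma 15 to each $T_\alpha$. Each $D_\alpha$ remains ancestral in $\mathcal H$.

Fix $i$. By induction, the equations for $D_\alpha$ almost surely have a unique solution. At a successor, condition on the tables of $D_\alpha$, which are independent of those of $T_\alpha$, and use Lemma 15. At a limit, discard countably many null sets. So the full system almost surely has a unique solution $X$.

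Let $i^t$ extend $i$ by setting all remaining variables of time at most $t$ to default values. By (1), the solution of the table equations under $i^t$ has distribution $P_{i^t}$. As $t\to-\infty$, every pointwise limit point of these solutions solves the equations under $i$, so they converge almost surely to $X$. By Lemma 13, $X$ has distribution $P_i$. ∎

### A.3 Proof of Theorem 9: (c) implies (a)

The *characters* of $\mathbb F_2^k$ are the functions $y\mapsto(-1)^{\lambda\cdot y}$. Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$ in this basis.

**Lemma 16.** *Suppose that $X_v=(S_v,Y_v)$ with $Y_v\in\mathbb F_2^{k_v}$, where $k_v\ge0$, and that*

$$K_v=K^S_v(s_v\mid s_{Pa(v)})\,K^Y_v(y_v\mid s_{Pa(v)},y_{Pa(v)}).$$

*Suppose that the $K^S_v$ form a well-posed model. Suppose finally that there are $\rho_v\in(0,1]$, with product zero along every ray, such that for every nontrivial character $\chi$ and every $s_{Pa(v)}$ the function $y_{Pa(v)}\mapsto\sum_y\chi(y)K^Y_v(y\mid s_{Pa(v)},y_{Pa(v)})$ has norm at most $\rho_v$. Then the model is well-posed.*

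**Proof.** Fix $i$, and take $F,t,\Lambda$ as in (1). Let $r_t$ be the largest product of the $\rho_v$ along a path in $\Lambda$ from $F$ to a vertex with a parent in $\partial\Lambda$, or $0$ if there is no such path. By König's lemma, $r_t\to0$ as $t\to-\infty$.

In any solution, condition on $S_{\Lambda\cup\partial\Lambda}=s$ and $Y_{\partial\Lambda}=y$. Start with a character $\chi$ of $Y_F$ and average out the $Y_v$ in $\Lambda$ from latest to earliest, keeping all terms separate. If a term is nontrivial on $Y_v$ and $v$ is left alone, its factor at $v$ is replaced by a combination of characters of the parents, with total absolute weight at most $\rho_v$. If $v$ is set by $i$, the factor becomes a sign. The result is

$$\mathbb E[\chi(Y_F)\mid s,y]=c(s)+\sum_{\psi\ne1}c_\psi(s)\psi(y),\qquad\sum_{\psi\ne1}|c_\psi(s)|\le r_t,\tag{3}$$

with coefficients that do not depend on the solution. To see the bound, divide the weights in each replacement at an unset vertex $v$ by $\rho_v$. The final terms then have total absolute weight at most $1$. Every term with $\psi\ne1$ has undergone such replacements along a whole path of the above kind, so undoing the division multiplies it by at most $r_t$.

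The distribution of $S$ solves the model formed by the $K^S_v$, so it is the same in all solutions. By (3), two solutions differ by at most $2r_t$ on $\mathbb E[g(S_F)\chi(Y_F)]$ whenever $|g|\le1$. Letting $t\to-\infty$ shows that they agree on $F$. ∎

Call a random set *$\delta$-sparse* if it contains each fixed finite set $J$ with probability at most $\delta^{|J|}$.

**Lemma 17.** *(i) A union of three $\delta$-sparse sets is $3\delta^{1/3}$-sparse, however they depend on each other.*

*(ii) Let $f$ be a finite-valued measurable function of independent random elements $\zeta_0,\zeta_1,\dots$. The probability that $f$ changes when all $\zeta_k$ with $k>n$ are redrawn tends to zero as $n\to\infty$.*

**Proof.** (i) There are $3^{|J|}$ ways to distribute $J$ over the three sets, and in each of them one set receives at least $|J|/3$ elements.

(ii) By martingale convergence there are functions $f_n(\zeta_0,\dots,\zeta_n)$ with $\Pr(f\ne f_n)\to0$. The probability in question is at most $2\Pr(f\ne f_n)$. ∎

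Suppose that $\mathcal G$ contains a binary tree of causes $\mathcal T$. We construct a bounded, positive, well-posed model with no deterministic realization. Put $d=2^{16}$, $m=15$, $\varepsilon=2^{-15}$ and $\delta=2^{-14}$.

**The model.** Variables outside $\mathcal T$ are fair coins, and all edges outside $\mathcal T$ are ignored. The root is a *hub* of depth $0$. For $k\ge1$, the hubs of depth $k$ are the parents of the $16k$-th fork on any path from the root. Each hub $h$ has $d$ hubs of the next depth behind it, its *inputs* $h_1,\dots,h_d$. The vertices strictly between $h$ and its inputs are its *relays*.

A hub takes values $(S_h,Y_h)$, where $S_h$ is an $m\times(dm+1)$ matrix over $\mathbb F_2$ and $Y_h\in\mathbb F_2^m$.

A relay holds a list of matrices and a list of vectors, with one entry in each for every input behind it. It forms them by concatenating the values of its parents. Each list is then independently replaced by a uniformly random one with probability $\varepsilon/(2N_h)$, where $N_h$ is the number of relays of $h$.

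The hub thus receives lists $(s_1,\dots,s_d)$ and $(y_1,\dots,y_d)$ from its parents. It draws $S_h$ uniformly and sets

$$Y_h=(s_1+\dots+s_d)(y_1,\dots,y_d,1)^{\top},$$

except that with probability $\varepsilon$ it draws $Y_h$ uniformly instead.

The model is bounded and positive. Ignored edges do not affect Definition 3, so we may delete them and apply Lemma 16. The matrices and the outside coins form the $S$-part, which is well-posed by (1) because each of its variables depends on only finitely many others. Given the matrices, each $Y_v$ is an affine function of its parents before any random replacement. We can therefore take $\rho_v=1-\varepsilon$ at hubs and $\rho_v=1$ elsewhere. So the model is well-posed.

In any world, write $A_h=\sum_jS_{h_j}$ and $Z_h=(Y_{h_1},\dots,Y_{h_d},1)^\top$. Call $h$ *faulty* if $Y_h\ne A_hZ_h$. If $h$ and its relays are left alone, a fault requires a random replacement at one of them. This has probability at most $2\varepsilon=\delta$, independently for different hubs.

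**The experiment.** Suppose that $X$ is a deterministic realization. Independently of the context $u$, draw an intervention $\iota$ as follows. For every hub, independently choose a uniformly random ordered pair of distinct inputs to be *spared*. Set every other input $g$ to $(\Theta_g,0)$, where the $\Theta_g$ are independent uniform matrices. Leave everything else alone.

Obtain $\iota'$ by redrawing $\Theta_g$ for all hubs $g$ of depth greater than $n$, and call its matrices $\Theta'_g$. Compare the worlds $X(\iota,u)$ and $X(\iota',u)$, using primes for the second. By Lemma 17(ii), the probability that they differ at the root tends to zero as $n\to\infty$. We show that it is always at least $3/4$.

Following spared inputs from the root gives a hub $h_\alpha$ for each word $\alpha\in\{1,2\}^*$. Consider words of length at most $n$. With $h=h_\alpha$, say that $\alpha$ *collides* if

$$A_hZ_h=A'_hZ'_h\quad\text{and either}\quad|\alpha|=n\ \text{ or }\ Z_h\ne Z'_h.$$

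Call $\alpha$ *closed* if it collides or if $h_\alpha$ is faulty in one of the two worlds. Conditioning on the intervention and using R1 shows that the words that are faulty in a given one of the worlds form a $\delta$-sparse set.

**Collisions are $\delta$-sparse.** By R1 and Fubini's theorem, the variables that are set almost surely take their assigned values in both worlds. We disregard this null set. Fix $u$ and the spared pairs, and let $g(\alpha)$ be the $\prec_u$-last input of $h=h_\alpha$.

Suppose that $g=g(\alpha)$ is not spared. Then $Y_g=Y'_g=0$. By R2, the four quantities $Z_h$, $Z'_h$, $A_h-\Theta_g$ and $A'_h-\Theta'_g$ are functions of the pairs $(\Theta_w,\Theta'_w)$ with $w\prec_u g$. Condition on those pairs.

- If $|\alpha|<n$, then $\Theta'_g=\Theta_g$. A collision requires that $Z_h\ne Z'_h$ and that $\Theta_g(Z_h-Z'_h)$ take one prescribed value.
- If $|\alpha|=n$, condition also on the independent matrix $\Theta'_g$. A collision requires that $\Theta_gZ_h$ take one prescribed value, and $Z_h\ne0$.

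A uniform matrix sends a nonzero vector to a uniform vector, so in both cases the conditional probability is at most $2^{-m}$. Whether $\alpha$ collides is determined by the pairs with $w\preceq_u g$.

Given a finite set $J$ of words, treat them in the $\prec_u$-order of the distinct vertices $g(\alpha)$. All of them collide with probability at most $2^{-mN}$, where $N$ counts the $\alpha\in J$ for which $g(\alpha)$ is not spared.

Now keep $u$ fixed and average over the spared pairs, revealing them in order of depth. The vertex $g(\alpha)$ is known before the choice at $h_\alpha$ is revealed. So the events "$g(\alpha)$ is spared" are independent, each with probability $2/d$. All words of $J$ therefore collide with probability at most $(2/d+2^{-m})^{|J|}=\delta^{|J|}$. Collisions are defined by $X$ alone, so this bound can be integrated over $u$ without any measurability of $u\mapsto{\prec_u}$.

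**The contradiction.** By Lemma 17(i), the closed words are $\kappa$-sparse with $\kappa=3\delta^{1/3}<1/8$. Suppose that some word of length $n$ has no closed prefix, itself included. Then $Y_h\ne Y'_h$ at its hub, and by induction at the hub of every shorter prefix, including the root.

If there is no such word, the minimal closed words are the leaves of a finite full binary tree. The number of such trees with $s$ leaves is a Catalan number and is at most $4^{s-1}$. So this case has probability at most

$$\sum_{s\ge1}4^{s-1}\kappa^s=\frac{\kappa}{1-4\kappa}<\frac14.$$

The worlds thus differ at the root with probability at least $3/4$ for every $n$, a contradiction. ∎

### A.4 Proof of Theorem 11

Put $\delta=2^{-m}$ and $\varepsilon=\delta/(2m)$, with $m$ chosen below. Close models are clearly positive.

Apply Lemma 16 with the treatments as $S$ and the outcomes as $Y$. In $M_{m,\varepsilon}$, given the treatments, the conditional mean of $(-1)^{Y_v}$ for an outcome bit $v$ is $\pm(1-2\varepsilon)$ times a character of its $2m$ outcome parents. In a close model, each of the $4^m$ coefficients changes by at most $\varepsilon4^{-m}$. So $\rho_v=1-\varepsilon$ works, and the model is well-posed.

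For $n\ge2$, use (3) with the outcomes of step 1 as boundary. Under plans that agree after step 1, the means of any character of $Y_{n,0}$ differ by at most $2(1-\varepsilon)^{n-1}$. Fourier inversion gives the total variation bound in (b). For $n=1$ the bound is trivial.

Now suppose that a representation as in (a) or (b) is given. Fix $s\le n$, with $s=1$ in case (b). Obtain $A'$ by redrawing the treatments of all steps up to $s$, and compute $Y'$ from $A'$ and the same $U$. Both $(A,Y)$ and $(A',Y')$ have the correct distribution.

For cells $c=(t,x)$ with $t\ge s$, call $c$ *faulty* in the first world if $Y_c\ne A_cZ_c$, and likewise in the second. Given earlier outcomes and the treatments up to step $t$, the cells of step $t$ are faulty independently, each with probability at most $2m\varepsilon=\delta$. So both sets of faulty cells are $\delta$-sparse.

Say that $c$ *collides* if $A_cZ_c=A'_cZ'_c$ and either $t=s$ or $Z_c\ne Z'_c$. Given $U$ and both sets of treatments before step $t$, the vectors $Z_c,Z'_c$ are fixed and nonzero. As in A.3, the cells of step $t$ then collide independently, each with probability at most $2^{-m}$. So the colliding cells are $\delta$-sparse too. Call a cell *closed* if it belongs to one of these three sets, and *open* otherwise. The closed cells are $\kappa$-sparse with $\kappa=3\delta^{1/3}$.

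A path of open cells from $(n,0)$ back to step $s$ forces $Y_{n,0}\ne Y'_{n,0}$. Identify the cell $(n-j-k,k)$ with $(j,k)\in\mathbb N^2$, so that parents lie to the east and north. Suppose that the origin is open but there is no such path. Take the union of the unit squares centred at the cells reachable from the origin by open paths.

Its outer boundary is a circuit through the bottom edge of the origin's square. There are at most $3^\ell$ such circuits of length $\ell$. Half of the edges of a circuit face east or north. Beyond each of these lies a closed cell, and each cell accounts for at most two of them. So the circuit determines at least $\ell/4$ closed cells, and

$$\Pr(Y_{n,0}=Y'_{n,0})\le\kappa+\sum_{\ell\ge4}3^\ell\kappa^{\ell/4}.$$

Choose $m$ so large that the right side is at most $\eta$. This proves (b). In case (a) the bound holds for every $s$, which contradicts Lemma 17(ii) as $s\to-\infty$. ∎

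### A.5 Proof of Theorem 12

Fix $a$. For an outcome bit $v$, let $a_v$ be its row of treatments in the plan, and let $y^\circ_v$ be the actual value of its outcome parents. In $M^x$ under $a$, the mean of $(-1)^{Y_v}$ given outcome parents $y$ is

$$(1-2\varepsilon)(-1)^{a_v\cdot(y,1)}+\gamma_v\mathbf 1[y=y^\circ_v].$$

Here $\gamma_v=0$ unless the actual row of treatments equals $a_v$. In that case $|\gamma_v|=2-2\varepsilon$ if the actual outcome was flipped by noise, and $|\gamma_v|=2\varepsilon$ otherwise. Under $P$ the $|\gamma_v|$ are therefore independent, with mean $2^{-2m-1}\cdot4\varepsilon(1-\varepsilon)\le\varepsilon$. The indicator is an average of all $4^m$ characters, taken with signs.

Carry out the expansion of Lemma 16, keeping the two summands separate. The possible sequences of replacements do not depend on $x$. The absolute weight of each is a constant times a product of $|\gamma_v|$ over distinct $v$. By independence, taking expectations replaces each $|\gamma_v|$ by its mean, after which each replacement has total weight at most $1-\varepsilon$. If the boundary lies at least $n$ steps before all of $F$, the terms that are nontrivial on the boundary thus have expected total absolute weight at most $(1-\varepsilon)^n$.

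These bounds are summable. So for almost every $x$ that weight tends to zero, simultaneously for all finite $F$ and all characters. For such $x$, all solutions of $M^x$ under $a$ agree on every character. By Lemma 13 there is a solution, so there is exactly one, $Q_{a,x}$. It is the limit as $t\to-\infty$ of the distributions $Q^t_{a,x}$ obtained by also holding the outcomes up to step $t$ at their actual values.

Finally, draw $x$ from $P$ and a counterfactual world from $Q^t_{a,x}$, generating both step by step after $t$. Condition on the past of both worlds and the current treatments. Each counterfactual outcome is either drawn afresh from $K_v$, or copies an actual outcome that is drawn from $K_v$ at the same parent values. In both cases it has distribution $K_v$ given its own parents, independently of the other outcomes of that step.

Hence $\int Q^t_{a,x}\,dP(x)$ is a mixture of distributions $P_j$ for interventions $j$ that agree with $a$ after step $t$. By Lemma 13 it converges to $P_a$, and by dominated convergence it converges to $\int Q_{a,x}\,dP(x)$. ∎
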